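# On an asymptotically optimal Kantorovich condition for generalized equations with center–Lipschitz quadratic forms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Argyros and Hilout proved in [1] that the generalized Newton method for $f(u)+g(u)\ni0$, with $g$ maximal monotone on a Hilbert space, converges quadratically if $\overline L\eta\le 1/2$. Here $\eta$ bounds the scaled initial residual, and $\overline L\ge L/4$ is formed from the Lipschitz constant $L$ and the center–Lipschitz constant $L_0$. Their convergence argument needs the center–Lipschitz condition only for the quadratic form of $f'$.

We determine how far $\overline L$ can be lowered when both conditions are imposed on this form, on a ball of radius $2\eta$. The best value is $L_0(\ln\kappa-\ln\ln\kappa+O(1))$ as $\kappa=L/L_0\to\infty$. For saddle point problems it is one half of this expression. The lower bounds come from equations in $\mathbb R^3$ on which the method cycles.

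**RESUMEN**

Determinamos cuánto puede reducirse la constante $\overline L$ del criterio $\overline L\eta\le1/2$ de [1] cuando las condiciones de Lipschitz y de Lipschitz centrada se imponen a la forma cuadrática de $f'$, en una bola de radio $2\eta$. El mejor valor es $L_0(\ln\kappa-\ln\ln\kappa+O(1))$ cuando $\kappa=L/L_0\to\infty$. Para problemas de punto de silla es la mitad de esta expresión. Las cotas inferiores provienen de ciclos del método de Newton en $\mathbb R^3$.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $D\subseteq H$ is open, and $f\colon D\to H$ is Fréchet–differentiable. The operator $g$ is maximal monotone with modulus $\alpha\ge0$, so that $(y_2-y_1,x_2-x_1)\ge\alpha\|x_2-x_1\|^2$ whenever $y_i\in g(x_i)$. Open and closed balls are written $U(x,r)$ and $\overline U(x,r)$, and $\ln^+=\max\{\ln,0\}$.

The generalized equation
$$f(u)+g(u)\ni0\tag{1.1}$$
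is a variational inequality when $g$ is a subdifferential. The generalized Newton method (GNM) for it reads
$$f(u_k)+f'(u_k)(u_{k+1}-u_k)+g(u_{k+1})\ni0,\qquad k\ge0.\tag{1.2}$$
At the starting point we assume, with $b>0$ and $c_0>-\alpha$, that
$$v_0\in g(u_0),\qquad\|f(u_0)+v_0\|\le b,\qquad(f'(u_0)x,x)\ge c_0\|x\|^2\quad\forall x\in H.\tag{1.3}$$
Given $0<M_0\le M$, we put
$$\eta=\frac b{c_0+\alpha},\quad L=\frac M{c_0+\alpha},\quad L_0=\frac{M_0}{c_0+\alpha},\quad h=L\eta,\quad h_0=L_0\eta.$$

Uko [12] extended the Kantorovich theorem to (1.1). Uko and Argyros [13] worked with the two conditions
$$\|f'(x)-f'(y)\|\le M\|x-y\|,\tag{1.4}$$
$$\|f'(x)-f'(u_0)\|\le M_0\|x-u_0\|,\tag{1.5}$$
and obtained convergence if
$$\overline L\eta\le\frac12,\qquad\overline L=\frac18\Big(L+4L_0+\sqrt{L^2+8L_0L}\Big).\tag{1.6}$$
Argyros and Hilout [1] showed that the convergence is quadratic. Note that (1.6) forces $h\le2$, however small $h_0$ is.

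Silva [11] replaced (1.4) by a majorant condition. For equations, $\overline L$ was lowered to the order $\sqrt{L_0L}$ in [2], and there are criteria that do not involve $L$, such as $h_0\le3-2\sqrt2$ in [4] (see also [5], [6]). All these results measure the variation of $f'$ in the operator norm.

To obtain convergence from (1.6), however, one needs (1.5) only to estimate the quadratic form $(f'(u_k)x,x)$. This form depends only on $E(x)=\frac12(f'(x)+f'(x)^*)$. We therefore ask how far (1.6) can be improved under the weaker hypotheses
$$\|E(x)-E(y)\|\le M\|x-y\|\qquad\forall x,y\in D,\tag{1.7}$$
$$\|E(x)-E(u_0)\|\le M_0\|x-u_0\|\qquad\forall x\in D.\tag{1.8}$$
We call a problem *admissible* if (1.3), (1.7) and (1.8) hold, and $\overline U(u_0,2\eta)\subseteq D$.

We call $f$ a *saddle operator* if $f=(\nabla_X\mathcal L,-\nabla_Y\mathcal L)$ for a real function $\mathcal L$ and an orthogonal decomposition $H=X\oplus Y$. Then $E=\operatorname{diag}(\mathcal L_{XX},-\mathcal L_{YY})$, so the mixed derivative does not enter (1.7) or (1.8). We set
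$$\nu=2\ \text{ for the class of all operators},\qquad\nu=1\ \text{ for the class of saddle operators}.$$

We show that (GNM) converges quadratically for every admissible problem with
$$h_0\,(\nu\ln^+h+11)\le1.\tag{1.9}$$
Conversely, if $h_0\le1/2$ and
$$h_0\,(\nu\ln h-C_\nu)\ge1,\tag{1.10}$$
then (GNM) cycles for some admissible problem of the class. Here $C_2=5$, and $C_1$ is an absolute constant. Thus, for $h_0\le1/11$, the largest permissible $h$ is $e^{1/(2h_0)}$ in general and $e^{1/h_0}$ for saddle operators, each up to an absolute factor.

The counterexamples satisfy (1.4), so the answer is the same if only (1.5) is weakened. They do not satisfy (1.5) with the same $M_0$, and we claim no optimality under that condition. Since (1.9) requires $h_0\le1/11$, it complements (1.6) and does not contain it.

Logarithmic losses of this kind are classical in analysis. Bounded strain allows logarithmically growing rotation, as John's spirals show [8] (see also [7], [10]), and bounded pure second derivatives do not bound the mixed one [3]. The curves used in Lemma 2.3 are those of Michell's optimal frames [9]. Our contribution is to locate the convergence threshold of (GNM) in both classes, with the exact coefficient $\nu$ and a bounded error.

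## 2 Semilocal convergence analysis of (GNM)

We begin with the majorizing sequence.

**Lemma 2.1.** *Assume (1.9). Define $m$ by $1/m=1/h_0-5/2$, and set*
$$\psi(t)=\min\Big\{2ht,\ 5m+\nu m\ln^+\frac{ht}m+6h_0t\Big\},$$
$$\delta_0=1,\qquad\delta_1=\frac{2h_0}{1-m},\qquad\delta_{k+1}=\frac{\delta_k\,\psi(\delta_k)}{1-m}\quad(k\ge1).$$
*Then*
$$0<m\le\tfrac2{17},\qquad\tfrac m{h_0}\le\tfrac{22}{17},\qquad\delta_1\le2m,\qquad m-\tfrac12m^2\ge h_0+2h_0^2.\tag{2.1}$$
*Moreover $\gamma=\psi(\delta_1)/(1-m)<1$, and*
$$\delta_{k+1}\le\min\{\gamma\delta_k,\ 3h\delta_k^2\}\qquad(k\ge1).\tag{2.2}$$
*In particular, $t_k=\eta\sum_{j<k}\delta_j$ increases to a finite limit $t^\star$.*

**Proof.** Since $h_0\le1/11$ and $m/h_0=1+\frac52m$, the first two assertions of (2.1) hold. The third follows from $(1+\frac52m)(1-m)\ge1$. The fourth is equivalent to
$$(1-\tfrac12m)(1+\tfrac52m)^2\ge1+\tfrac92m,$$
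and the two sides differ by $\frac{15}4m^2-\frac{25}8m^3\ge0$.

Using $\delta_1\le2m$, the inequality $6+2\ln2+\frac{12}{11}<\frac{17}2$, and (1.9), we get
$$\psi(\delta_1)+m\le m\,(6+\nu\ln2+12h_0+\nu\ln^+h)<m\Big(\frac1{h_0}-\frac52\Big)=1.$$
Hence $\gamma<1$. As $\psi$ is nondecreasing and $2/(1-m)<3$, induction gives (2.2). $\diamond$

The subproblems are solvable by the following result [12], [1, Lemma 2.3].

**Lemma 2.2.** *Let $A$ be a bounded linear operator with $(Ax,x)\ge c\|x\|^2$ on $H$, where $c>-\alpha$. Then $Az+g(z)\ni y$ has exactly one solution for each $y\in H$.*

The usual estimate of the Taylor remainder integrates along a segment, where $E$ controls only the tangential component. We integrate along logarithmic spirals instead.

**Lemma 2.3.** *Let $G$ be an $H$–valued map, differentiable on a neighborhood of $\overline U(0,t)$. Suppose that $|(G'(z)v,v)|\le\omega(\|z\|)\|v\|^2$ on this ball for all $v$, with $\omega$ continuous. Identify a two–dimensional subspace $P$ with $\mathbb C$. For $0\ne z\in P$, write the orthogonal projection of $G(z)$ on $P$ as $z\,(p(z)+iq(z))$, with $p,q$ real, and let*
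$$N_G(r)=\max_{z\in P,\ |z|=r}\big(|p(z)|+|q(z)|\big).$$
*Then*
$$N_G(t)\le N_G(s)+2\int_s^t\frac{\omega(r)}r\,dr\qquad(0<s\le t).\tag{2.3}$$

**Proof.** Let $\sigma=\pm1$, and consider a spiral $z(\lambda)=z_0e^{(1+i\sigma)\lambda}$. With dots for derivatives in $\lambda$,
$$\frac{(G'(z)\dot z,\dot z)}{|\dot z|^2}=\operatorname{Re}\frac{\dot z(p+iq)+z(\dot p+i\dot q)}{\dot z}=p+\frac{\dot p+\sigma\dot q}2.$$
Take $r=|z|$ as the parameter. Since $\dot r=r$,
$$\Big|\frac d{dr}\big[r(p+\sigma q)\big]\Big|=\big|(2p+\dot p+\sigma\dot q)-(p-\sigma q)\big|\le2\omega(r)+N_G(r).$$
A spiral of each sign passes through every point of the circle $|z|=\tau$, and $|p|+|q|=\max_\sigma|p+\sigma q|$. Therefore, for $s\le\tau\le t$,
$$\tau N_G(\tau)\le Z(\tau):=sN_G(s)+\int_s^\tau(2\omega+N_G)\,dr.$$
The function $N_G$ is continuous, so
$$\Big(\frac Z\tau\Big)'=\frac{2\omega+N_G}\tau-\frac Z{\tau^2}\le\frac{2\omega}\tau.$$
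Integration gives (2.3). $\diamond$

Write $R(x,y)=f(y)-f(x)-f'(x)(y-x)$.

**Lemma 2.4.** *Assume (1.7) and (1.8). Let $t=\|y-x\|$, and suppose $\overline U(x,\sqrt2\,t)\subseteq D$. Then*
$$\|R(x,y)\|\le2Mt^2,\qquad\text{and}\qquad\|R(x,y)\|\le2M_0t^2\ \text{ if }x=u_0.\tag{2.4}$$
*If $m>0$ and $M_0\|x-u_0\|\le m$, then also*
$$\|R(x,y)\|\le t\Big(5m+\nu m\ln^+\frac{Mt}m+6M_0t\Big).\tag{2.5}$$

**Proof.** If $\dim H=1$, then $E=f'$, and Taylor's formula gives all the bounds. Otherwise, assume $t>0$, put $G(z)=R(x,x+z)$, and choose a plane $P$ containing $y-x$ and $R(x,y)$. Then $\|R(x,y)\|\le tN_G(t)$.

Since $G(0)=0$ and $G'(0)=0$, we have $N_G(s)\to0$ as $s\to0$. Lemma 2.3 with $\omega(r)=Mr$ gives $N_G(r)\le2Mr$. If $x=u_0$, we can take $\omega(r)=M_0r$. This proves (2.4).

For (2.5), put $B=E(x)-E(u_0)$ and $\widetilde G(z)=G(z)+Bz$. Then $\|B\|\le m$. The symmetric part of $\widetilde G'(z)$ is $E(x+z)-E(u_0)$, whose norm is at most $m+M_0\|z\|$.

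*Case $\nu=2$.* Let $\ell=m/M$. If $t\le\ell$, then (2.4) suffices. If $t>\ell$, we have
$$N_{\widetilde G}(\ell)\le N_G(\ell)+\sqrt2\,m\le(2+\sqrt2)m,$$
and Lemma 2.3 gives
$$N_{\widetilde G}(t)\le(2+\sqrt2)m+2m\ln(t/\ell)+2M_0t.$$
Since $R(x,y)\in P$, we have $\|R(x,y)\|\le tN_{\widetilde G}(t)+mt$, and (2.5) follows.

*Case $\nu=1$.* Let $\Sigma=\operatorname{diag}(I,-I)$ on $X\oplus Y$. Then $\Sigma\widetilde G=\nabla\mathcal K$, where
$$\mathcal K(z)=\mathcal L(x+z)-\mathcal L(x)-\mathcal L'(x)z-\tfrac12\mathcal L''(x)[z,z]+\tfrac12(\Sigma Bz,z).$$
Fix unit vectors $e_X\in X$ and $e_Y\in Y$, and let $K(s,r)=\mathcal K(se_X+re_Y)$ for $|s|,|r|\le t$. At the origin, $K$, $\nabla K$ and $K_{sr}$ vanish. The functions $K_{ss}$ and $K_{rr}$ are $M$–Lipschitz, and are bounded in modulus by $\overline m=m+\sqrt2M_0t$.

Consider the part of $K$ that is odd in both variables:
$$Q(s,r)=\tfrac14\big[K(s,r)-K(-s,r)-K(s,-r)+K(-s,-r)\big].$$
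It vanishes on the axes. On $[0,\rho]^2$, for $0<\rho\le t$, it satisfies
$$|Q_{ss}|,\ |Q_{rr}|\le\omega(\rho):=\min\{M\rho,\ m+\sqrt2M_0\rho\}.$$
By Taylor's formula, each of $\rho Q_s(\rho,\rho)$, $\rho Q_r(\rho,\rho)$ and $\rho Q_s(0,\rho)$ differs from $Q(\rho,\rho)$ by at most $\omega(\rho)\rho^2/2$.

The first two of these estimates show that the derivative of $Q(\rho,\rho)/\rho^2$ has modulus at most $\omega(\rho)/\rho$. This quotient tends to $K_{sr}(0,0)=0$ as $\rho\to0$. The third estimate now gives
$$|Q_s(0,\rho)|\le\rho\Big(\Omega+\frac{\overline m}2\Big),\qquad\Omega:=\int_0^t\frac{\omega(r)}r\,dr\le\overline m+m\ln^+\frac{Mt}m.$$

Next let $T(s)=\frac12[K(s,\rho)+K(s,-\rho)]-K(s,0)$. Then $|T|\le\overline m\rho^2/2$ and $|T''|\le2\overline m$. Expanding $T(\rho)-T(-\rho)$ at $0$, we find $|T'(0)|\le\frac32\overline m\rho$. Hence
$$|K_s(0,\rho)|=|Q_s(0,\rho)+T'(0)|\le(\Omega+2\overline m)\rho.$$
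The vectors $e_X,e_Y$ were arbitrary, and $\|\mathcal K_{XX}\|\le\overline m$. So, for $z=z_X+z_Y$ of norm $t$,
$$\|\nabla_X\mathcal K(z)\|\le(\Omega+2\overline m)\|z_Y\|+\overline m\|z_X\|.$$
The same holds with $X$ and $Y$ interchanged. Thus $\|\widetilde G(z)\|\le(\Omega+3\overline m)t$, and $\|R(x,y)\|\le(\Omega+3\overline m+m)t$. Since $4\sqrt2<6$, this gives (2.5). $\diamond$

We can now state the convergence theorem.

**Theorem 2.1.** *Let the problem be admissible, and let (1.9) hold with $\nu=2$, or with $\nu=1$ if $f$ is a saddle operator. Then (GNM) is well defined, remains in $\overline U(u_0,\frac{22}{17}\eta)$, and converges to the only solution $u$ of (1.1) in $\overline U(u_0,2\eta)$. With $t_k$ as in Lemma 2.1,*
$$\|u_{k+1}-u_k\|\le t_{k+1}-t_k,\qquad\|u-u_k\|\le t^\star-t_k\qquad(k\ge0).\tag{2.6}$$
*Moreover, $\|u_{k+1}-u\|\le3L\|u_k-u\|^2$ for all large $k$.*

**Proof.** Replace $f$ and $g$ by
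$$\frac{f(u_0+\eta x)+v_0+\alpha\eta x}b\qquad\text{and}\qquad\frac{g(u_0+\eta x)-v_0-\alpha\eta x}b.$$
This preserves maximal monotonicity, the saddle structure and the iteration. We may therefore assume
$$u_0=v_0=0,\qquad\alpha=0,\qquad c_0=b=\eta=1,\qquad M_0=h_0,\qquad M=h.$$

We first show that a small residual confines a point to a ball. Let $\|x\|\le2$ and $r\in f(x)+g(x)$. By monotonicity of $g$, (1.3) and (1.8),
$$(r,x)\ge(f(x),x)\ge-\|x\|+\|x\|^2-\tfrac12h_0\|x\|^3.$$
Thus $\|x\|-\frac12h_0\|x\|^2\le1+\|r\|$. The function $s-\frac12h_0s^2$ increases on $[0,2]$, and by (2.1) it is at least $1+2h_0$ at $s=m/h_0$. Consequently,
$$\|r\|\le2h_0\quad\Longrightarrow\quad h_0\|x\|\le m.\tag{2.7}$$

Put $r_0=f(0)$ and $r_k=R(u_{k-1},u_k)$. By (1.2), $r_k\in f(u_k)+g(u_k)$. If $h_0\|u_k\|\le m$, then $u_{k+1}$ exists uniquely by Lemma 2.2. For $d_k=u_{k+1}-u_k$, monotonicity gives $(f'(u_k)d_k,d_k)\le-(r_k,d_k)$, so
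$$(1-h_0\|u_k\|)\,\|d_k\|\le\|r_k\|.\tag{2.8}$$

We claim that, for $k\ge1$,
$$\|d_{k-1}\|\le\delta_{k-1},\qquad\|r_k\|\le(1-m)\delta_k,\qquad h_0\|u_k\|\le m.\tag{2.9}$$
For $k=1$, (2.8) gives $\|u_1\|\le1$, and (2.4) gives $\|r_1\|\le2h_0$, as required.

Assume (2.9) for some $k$. Then $\|d_k\|\le\delta_k\le\frac4{17}$ by (2.8). Since $22+4\sqrt2<34$, the ball $\overline U(u_k,\sqrt2\|d_k\|)$ lies in $\overline U(0,2)$. Lemma 2.4 yields
$$\|r_{k+1}\|\le\delta_k\psi(\delta_k)=(1-m)\delta_{k+1}\le2h_0.$$
Now (2.7) gives $h_0\|u_{k+1}\|\le m$, and the induction is complete.

By Lemma 2.1, $\{u_k\}$ converges to some $u$, (2.6) holds, and $r_k\to0$. The graph of $g$ is closed, so $u$ solves (1.1). It is the only solution in $\overline U(0,2)$, because $f$ is strongly monotone there with modulus $1-2h_0$.

Finally, monotonicity of $g$ between $u_{k+1}$ and $u$ gives $(1-m)\|u_{k+1}-u\|\le\|R(u_k,u)\|$. For large $k$, (2.4) applies to the right side, and the last assertion follows. $\diamond$

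## 3 Optimality of the convergence condition

Let $H=\mathbb R^3$, with points $x=(s,y,t)$, and set
$$e_3=(0,0,1),\qquad J(s,y,t)=(-y,s,0),\qquad A=I-J.$$
Both counterexamples have $g=0$ and follow one scheme. We choose $p_0\ne0$ in the plane $t=0$, put $p_j=J^jp_0$ and $u_0=p_0+e_3$, and arrange that
$$f(u_0)=e_3,\qquad f'(u_0)=A,\qquad f(p_j)=Ap_j,\qquad f'(p_j)=I.\tag{3.1}$$
Then $E(u_0)=I$, and (1.3) holds with $v_0=0$, $\alpha=0$ and $c_0=b=\eta=1$. Since $Ae_3=e_3$, we get $u_1=p_0$. The step from $p_j$ leads to $p_j-Ap_j=p_{j+1}$, so (GNM) enters a cycle of period four.

Write $(a\otimes c)x=(c,x)a$. If $a\perp c$, the symmetric part of $a\otimes c$ has norm $\|a\|\|c\|/2$.

**Lemma 3.1.** *Let $\beta>0$ and $0<\ell\le\varrho/2$. Define*
$$w(r)=2\beta\max\Big\{0,\min\Big\{\frac r\ell,\,1,\,\frac{\varrho-r}\ell\Big\}\Big\},\qquad\theta(r)=\int_r^\infty\frac{w(\tau)}\tau\,d\tau,$$
*and $V(x)=\theta(\|x\|)Jx$. Then $V$ is $C^1$, vanishes outside $U(0,\varrho)$, and*
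$$V(0)=0,\qquad V'(0)=\theta(0)J,\qquad\theta(0)\ge2\beta\Big(1+\ln\frac{\varrho-\ell}\ell\Big).$$
*The symmetric part of $V'$ has norm at most $\beta$, and $V'$ is Lipschitz with constant $2\sqrt5\,\beta/\ell$.*

**Proof.** Integration over $[0,\varrho-\ell]$ gives the bound for $\theta(0)$. With $r=\|x\|$ and $n=x/r$,
$$V'(x)=J\big(\theta(r)I-w(r)\,n\otimes n\big),$$
which extends continuously to $0$. Since $J$ is skew and $Jn\perp n$, the symmetric part has norm at most $w/2\le\beta$.

Let $v=v_1n+v_2$ be a unit vector with $v_2\perp n$. Away from the origin and at most three spheres, the derivative of $\theta I-w\,n\otimes n$ in the direction $v$ is
$$-v_1\frac wrI-v_1w'\,n\otimes n-\frac wr(v_2\otimes n+n\otimes v_2).$$
Its norm is at most $(2\beta/\ell)(2|v_1|+\|v_2\|)\le2\sqrt5\,\beta/\ell$. Integration along segments finishes the proof. $\diamond$

**Theorem 3.1.** *Let $0<h_0\le1/2$ and $h\ge11e^{1/(2h_0)}$; the latter holds if $h_0(2\ln h-5)\ge1$. Then there is a map $f\colon\mathbb R^3\to\mathbb R^3$ with $f(0)=0$ that satisfies (3.1), (1.4) with $M=h$, and (1.8) with $M_0=h_0$. In particular, (GNM) does not converge.*

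**Proof.** Put
$$\varrho=\frac{h_0}3\le\frac16,\qquad\beta=h_0(1-\varrho)<\frac12,\qquad\ell=\frac\varrho{1+e^{1/(2\beta)-1}}<\frac\varrho2.$$
Lemma 3.1 gives a map $V$ with $\theta(0)\ge1$. Let $p_0=(\sqrt2\varrho,0,0)$, so that $\|Ap_0\|=2\varrho$. The four balls $U(p_j,\varrho)$ are disjoint and lie in $\{|t|<1/6\}$. The function
$$\chi(t)=\int_0^t\max\{0,\min\{72\tau-12,\ 3-3\tau\}\}\,d\tau$$
equals $0$ for $t\le1/6$, and $1$ for $t\ge1$. Define
$$f(x)=Ax-\chi(t)Ap_0+\frac1{\theta(0)}\sum_{j=0}^3V(x-p_j).$$
Then $f(0)=0$ and (3.1) holds. The derivative $f'$ is continuous. It equals $A$ outside five disjoint convex sets, namely the four balls and the slab $1/6<t<1$.

In the slab, $\|E(x)-I\|=\varrho\chi'(t)\le h_0(1-t)$. In the balls, $\|E(x)-I\|\le\beta\le h_0(1-t)$. Since $1-t\le\|x-u_0\|$, condition (1.8) holds.

In the slab, $f'$ has Lipschitz constant at most $144\varrho\le24<h$. For the balls, note that
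$$\frac1{2\beta}=\frac1{2h_0}+\frac1{6(1-\varrho)}\le\frac1{2h_0}+\frac15,\qquad1\le e^{1/(2h_0)-1}.$$
The Lipschitz constant there is therefore at most
$$\frac{2\sqrt5\,\beta}\ell\le6\sqrt5\,\big(e^{-1}+e^{-4/5}\big)e^{1/(2h_0)}<11e^{1/(2h_0)}.$$
Splitting a segment at the boundaries of the five sets gives (1.4). $\diamond$

The map $V$ is not a saddle operator, so the second class needs a different perturbation.

**Lemma 3.2.** *There is an absolute constant $C$ such that, for each $0<\varepsilon<1$, some smooth function $K(s,y)$, odd and $4$–periodic in each variable, satisfies*
$$|K_{ss}|,\ |K_{yy}|\le1,\qquad K_{sy}(0,0)\ge\ln\frac1\varepsilon,$$
$$|K|+\|\nabla K\|\le C,\qquad\|D^2K\|+\|D^3K\|\le\frac C\varepsilon.$$

**Proof.** On the triangle $0\le s\le y\le1$, let
$$K^0(s,y)=sy(1-\ln y)-\tfrac12s^2,\qquad K^0(0,0)=0.$$
Extend $K^0$ to $[0,1]^2$ symmetrically, and then to $[0,2]^2$ by even reflection in the lines $s=1$ and $y=1$. Finally, extend it to be odd and $4$–periodic in each variable. On the triangle,
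$$K^0_s=y(1-\ln y)-s,\qquad K^0_y=-s\ln y.$$
These derivatives agree on the diagonal and tend to $0$ at the origin. Also, $K^0_y=0$ for $y=1$, and $K^0=0$ for $s=0$. Hence the extension is $C^1$, and its distributional second derivatives are the piecewise ones.

On the triangle, $K^0_{ss}=-1$ and $K^0_{yy}=-s/y$. So both pure second derivatives are bounded by $1$ almost everywhere. On $(-1,1)^2$, we have $K^0_{sy}=-\ln\max\{|s|,|y|\}$.

Let $K$ be the convolution of $K^0$ with a standard nonnegative radial mollifier of radius $\varepsilon$. The bound for $D^3K$ holds because every third derivative contains $\partial_s^2$ or $\partial_y^2$. The other assertions follow directly from the properties of $K^0$. $\diamond$

**Theorem 3.2.** *There is an absolute constant $C_1$ with the following property. If $0<h_0\le1/2$ and $h_0(\ln h-C_1)\ge1$, then some smooth saddle operator on $\mathbb R^3$ satisfies (3.1), (1.4) with $M=h$, and (1.8) with $M_0=h_0$. In particular, (GNM) does not converge.*

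**Proof.** Let $X$ be the $(s,t)$–plane and $Y$ the $y$–axis. Fix two smooth functions $\chi$ and $\phi$ such that:

- $0\le\chi\le1$, with $\chi=0$ for $t\le1/2$ and $\chi=1$ for $t\ge3/4$;
- $\phi$ is supported in $[-1/2,1/2]$, with $0\le\phi(t)\le1-t$ there, and $\phi(0)=1$.

Let $\varrho,\beta\in(0,1)$, to be chosen below. Take $K$ from Lemma 3.2 with $\varepsilon=e^{-1/\beta}$, so that $0<1/K_{sy}(0,0)\le\beta$. Put $p_0=(2\varrho,2\varrho,0)$, and
$$W(s,y)=\frac{\varrho^2}{K_{sy}(0,0)}\,K\Big(\frac s\varrho-2,\ \frac y\varrho-2\Big),$$
$$\mathcal L=\tfrac12(s^2+t^2-y^2)+sy-4\varrho\,\chi(t)\sin(s-2\varrho)-\phi(t)W(s,y).$$
Let $f=(\mathcal L_s,-\mathcal L_y,\mathcal L_t)$.

The quadratic part of $\mathcal L$ contributes $Ax$ to $f$, and $Ap_0=(4\varrho,0,0)$. This gives the first two equalities of (3.1). At the four points $(\pm2\varrho,\pm2\varrho)$, oddness and periodicity give
$$W=0,\qquad\nabla W=0,\qquad W_{ss}=W_{yy}=0,\qquad W_{sy}=1.$$
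The other two equalities follow.

We turn to (1.8), writing $C$ for absolute constants.

- For $t\ge3/4$, we have $\|E(x)-I\|\le4\varrho|s-2\varrho|\le4\varrho\|x-u_0\|$.
- For $1/2\le t\le3/4$, we have $\|E(x)-I\|\le C\varrho$, while $\|x-u_0\|\ge1/4$.
- For $|t|\le1/2$, the nonzero entries of $E(x)-I$ are, up to sign, among $\phi W_{ss}$, $\phi W_{yy}$, $\phi'W_s$ and $\phi''W$. The first two are diagonal entries, so $\|E(x)-I\|\le\beta(1-t)+C\beta\varrho$. Here $\|x-u_0\|\ge1-t\ge1/2$.
- For $t\le-1/2$, we have $E(x)=I$.

Hence there is an absolute constant $C_*\ge1$ such that
$$\|E(x)-I\|\le\max\{C_*\varrho,\ \beta(1+C_*\varrho)\}\,\|x-u_0\|.$$
The choice $\varrho=h_0/C_*$ and $\beta=h_0/(1+h_0)$ gives (1.8).

With this choice, $\beta/\varrho\le C_*$ and $1/\varepsilon=e^{1+1/h_0}$. Lemma 3.2 yields
$$\|D^3\mathcal L\|\le C\Big(\varrho+\frac\beta{\varrho\varepsilon}\Big)\le e^{C_1+1/h_0}$$
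for an absolute $C_1>0$. This proves (1.4). $\diamond$

We now return to criteria of the form (1.6). Given $0<L_0\le L$, let $\overline L_\nu$ be the infimum of the numbers $\Lambda>0$ such that $\Lambda\eta\le1/2$ guarantees convergence of (GNM) for all admissible problems of class $\nu$ with these constants, in all Hilbert spaces.

**Corollary 3.1.** *For $\nu=1,2$,*
$$\overline L_\nu=\frac\nu2\,L_0\big(\ln\kappa-\ln\ln\kappa+O(1)\big)\qquad\text{as }\kappa=L/L_0\to\infty.$$
*The same formula holds if (1.4) is required in place of (1.7).*

**Proof.** Define $\lambda>0$ by $\lambda e^\lambda=\kappa$, so that $\lambda=\ln\kappa-\ln\ln\kappa+o(1)$. Recall that $h=\kappa h_0$.

If $1/h_0\ge\nu\lambda+11$, then $h\le\kappa/\lambda=e^\lambda$, and (1.9) holds. Theorem 2.1 gives $2\overline L_\nu/L_0\le\nu\lambda+11$.

For large $\kappa$, choose $\eta$ so that $1/h_0=\nu\lambda-\nu\ln\nu-C_\nu\ge2$. Then $h\ge e^\lambda/\nu$, and (1.10) holds. Take $f$ from Theorem 3.1 or 3.2. The map $x\mapsto\eta f(x/\eta)$, with starting point $\eta u_0$, has the constants $L_0$, $L$, $\eta$. It satisfies (1.4), and its iterates cycle. Hence $2\overline L_\nu/L_0\ge\nu\lambda-\nu\ln\nu-C_\nu$. $\diamond$

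A numerical example shows that Theorem 2.1 also covers problems beyond the reach of the norm conditions.

**Example 1.** Take $V$ from Lemma 3.1 with $\beta=0.028$, $\varrho=0.1$ and $\ell=10^{-5}$. Let
$$g=0,\qquad u_0=(1,0,0),\qquad p=u_0/20,\qquad f(x)=x+V(x-p).$$
Then $f'(u_0)=I$ and $c_0=b=\eta=1$. The support of $V(\cdot-p)$ is at distance $0.85$ from $u_0$. So (1.7) and (1.8) hold with $M=12600$ and $M_0=1/30$.

Condition (1.6) fails, since $\overline L\eta>3150$. On the other hand,
$$h_0(2\ln h+11)<0.997,$$
and Theorem 2.1 gives quadratic convergence.

Any constant $\widetilde M_0$ for which (1.5) holds on $\overline U(u_0,\eta)$ satisfies
$$\widetilde M_0\,\eta\ge\frac{\|f'(p)-I\|}{\|p-u_0\|}\ge\frac{0.056\,(1+\ln9999)}{0.95}>0.6.$$
The scalar function $\eta+x+\frac12\widetilde M_0x^2$ obeys the same norm bounds at the starting point $0$, and it has no real zero. Thus no criterion that uses only $\eta$ and the constants in (1.4), (1.5) can establish convergence for this example.
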